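# THE WORST-CASE GAP OF THE COMMON-LINES SEMIDEFINITE PROGRAM IN CRYO-EM IS LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orientations of $N$ cryo-electron microscopy images can be estimated by minimizing the squared discrepancies between the common lines detected in all pairs of images. Singer and Shkolnisky relaxed this least squares problem to a semidefinite program (SDP) by dropping a rank-3 constraint. In this paper we determine the cost of that constraint when one line is reported for every pair and the reported lines are arbitrary. First, we construct data for which every choice of rotations has error at least $c\log N$ times that of the SDP. Second, we give a randomized rounding procedure that loses at most a factor $C\log N$, with no assumption on the viewing directions or the noise. Finally, we show that no polynomial-time algorithm approximates the least squares error within a factor $c\log N$ on all inputs, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under that assumption, the SDP has the best possible worst-case guarantee up to a constant. The logarithm is the energy of a vortex, and it disappears if the image planes may lie in four dimensions.

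**Key words.** Cryo-electron microscopy, common lines, semidefinite programming, integrality gap, hardness of approximation, vortices.

## 1. Introduction.

In single-particle cryo-electron microscopy (cryo-EM), a molecule is reconstructed from noisy projection images whose orientations are unknown. The Fourier transforms of any two projections agree along a central line. The angular reconstitution method of Van Heel [1] uses these common lines to orient the images one after another. Since many lines are detected incorrectly, it is preferable to fit all orientations at once, and this leads to a non-convex least squares problem over $N$ rotations.

Singer and Shkolnisky [2] relaxed this problem in two ways, by eigenvectors and by an SDP modeled on the max-cut algorithm of Goemans and Williamson [3]. Their analysis, together with that of Hadani and Singer [4], treats the eigenvector method for uniformly distributed rotations and random misidentifications. They pointed out that the SDP needs no such assumption, but gave no counterpart of the Goemans–Williamson guarantee. Wang, Singer and Wen [5] added a randomized rounding and a more robust objective. The closest earlier guarantee is due to Bandeira, Kennedy and Singer [6, Section 5.1]. They obtain a constant ratio for the maximization form of the problem after a constant is added to its objective, and note that the ratio does not transfer to the original problem. On nearly consistent data, such a guarantee allows an additive loss of order $N^2$. We know of no earlier finite approximation ratio for the least squares error on arbitrary data.

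More is known when the unknowns are unit vectors. Briët, de Oliveira Filho and Vallentin [7] analyzed the Gaussian rounding of rank-constrained maximization problems. Piddock [8] proved that rank-$k$ max-cut is APX-complete for every fixed $k$. For unknown signs, a recent preprint [9] shows that the minimization form is NP-hard to approximate within any constant. These results do not give a ratio growing with $N$ for the common-lines problem.

In this paper we show that the worst-case ratio between the least squares error and its SDP bound has order exactly $\log N$. We also show that no efficient method has a ratio of smaller order, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As in [2], a common line is reported for every pair of images. The precise statements are given in Section 2.

In Section 3 we describe the rounding, and in Section 4 we analyze it. The analysis is a quantitative form of the classical fact that pairwise intersecting projective lines are either coplanar or concurrent.

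In Section 5 we encode synchronization problems on the circle as common-lines data. In Section 6 we construct data that force a vortex in three dimensions but not in four. The logarithmic energy of a vortex is familiar from Ginzburg–Landau theory [10, 11], and we prove the discrete estimate that we need.

In Section 7 we arrange for vortices to count the violated equations of a linear system modulo 2. Encoding linear systems in two-dimensional complexes is an idea used by Chen and Freedman [12]. The hardness of the linear systems is due to Håstad [13] and to Harsha, Khot, Lee and Thiruvenkatachari [14].

## 2. The self consistency error and its relaxation.

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $|\cdot|$ is the Euclidean norm.

A set of *common-lines data* consists of unit vectors $c_{ij}\in\mathbb R^2$ for all $1\le i\ne j\le N$. A *frame* in $\mathbb R^d$ is a $d\times2$ matrix with orthonormal columns. The self consistency error of frames $X_1,\dots,X_N$ is

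$$\mathcal E(X)=\sum_{i\ne j}|X_ic_{ij}-X_jc_{ji}|^2. \tag{2.1}$$

Let $\mathrm{OPT}_d$ be its minimum over frames in $\mathbb R^d$. A frame in $\mathbb R^3$ consists of the first two columns of a unique rotation, so $\mathrm{OPT}_3$ is the value of the least squares problem of [2].

The SDP of [2] optimizes over the Gram matrix $G$ of the $2N$ columns. It requires $G\succeq0$ and the orthonormality of each frame, but not $\operatorname{rank}G\le3$. Its objective $\operatorname{trace}(SG)$ is related to (2.1) by $\mathcal E=2N(N-1)-2\operatorname{trace}(SG)$. Factoring $G$ gives frames in $\mathbb R^{2N}$. The least error attained by the relaxation is therefore

$$\mathrm{SDP}=\mathrm{OPT}_{2N}\le \mathrm{OPT}_4\le\mathrm{OPT}_3 .$$

**Theorem 2.1 (rounding).** *For any common-lines data and any frames in $\mathbb R^D$ with error $E$, the procedure of Section 3 returns frames $\hat X$ in $\mathbb R^3$ such that, with probability at least $1/2$,*

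$$\mathcal E(\hat X)\le C E\,\log\big(2+\min\{N,\;N^2/E\}\big). \tag{2.2}$$

*Its four-dimensional version returns frames in $\mathbb R^4$ with expected error at most $CE$. In particular, $\mathrm{OPT}_3\le C\log N\cdot\mathrm{SDP}$ and $\mathrm{OPT}_4\le C\cdot\mathrm{SDP}$.*

The SDP can be solved to additive accuracy $\delta$ in time polynomial in $N$ and $\log(1/\delta)$. The rounding uses only elementary linear algebra and Gaussian samples, which we treat as exact. We thus obtain rotations with error at most $C\log N\,(\mathrm{OPT}_3+\delta)$ in randomized polynomial time.

The next theorem shows that both terms of the minimum in (2.2) are sharp. Here $e_1,e_2$ is the standard basis of $\mathbb R^2$.

**Theorem 2.2 (gap).** *There is $\varepsilon_0>0$ such that, whenever $N^{-2}\le\varepsilon\le\varepsilon_0$, there are data on $N$ images, with all $c_{ij}\in\{e_1,\pm e_2\}$, for which*

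$$\mathrm{SDP}\le\mathrm{OPT}_4\le C\varepsilon N^2,\qquad \mathrm{OPT}_3\ge c\,\varepsilon N^2\log(1/\varepsilon).$$

*In particular, $\varepsilon=N^{-2}$ gives $\mathrm{SDP}\le C$ and $\mathrm{OPT}_3\ge c\log N$.*

**Theorem 2.3 (hardness).** *There is $c_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds on every input, with probability at least $1/2$, rotations with error at most $c_0\log N\,(\mathrm{OPT}_3+1)$. Approximating $\mathrm{OPT}_3$ within any fixed constant factor is NP-hard. Both statements hold even if all $c_{ij}\in\{e_1,\pm e_2\}$.*

Theorem 2.1 depends on having a line for every pair. To see this, take six images whose frames are the six pairs of standard basis vectors of $\mathbb R^4$. When two frames share a vector, report that vector as their common line, and omit the remaining three pairs of images from (2.1). The error in $\mathbb R^4$ is zero. Zero error in $\mathbb R^3$ would require four mutually orthogonal unit vectors, so the gap is infinite.

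## 3. Rounding by hinges.

A linear map to $\mathbb R^3$ preserves the intersections of the image planes, but it distorts the angles within them. Orthonormalizing the frames afterwards can then separate the two copies of a common line, even if they coincided before. We control this effect by attaching every plane to a reference plane along a hinge, as in angular reconstitution, and rounding only its position about the hinge.

Let $d\in\{3,4\}$ be the target dimension. By padding with zeros, we may assume that $D\ge5$.

*Step 1: the hinges.* Let $\epsilon_{ij}=|X_ic_{ij}-X_jc_{ji}|$ and $\epsilon_{ii}=0$. Choose an image $o$ with $\sum_i\epsilon_{oi}^2\le E/N$, and let $P$ be the range of $X_o$. For each $i\neq o$, apply to $X_i$ a planar rotation that takes $X_ic_{io}$ to $a_i=X_oc_{oi}$. Let $a_o$ be any unit vector in $P$.

The $i$th rotation differs from the identity by $\epsilon_{oi}$ in operator norm. Hence the new error $E'$ satisfies

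$$E'\le3\sum_{i\ne j}(\epsilon_{ij}^2+\epsilon_{oi}^2+\epsilon_{oj}^2)\le9E. \tag{3.1}$$

From now on, $X_i$ and $\epsilon_{ij}$ refer to the new frames. The range $P_i$ of $X_i$ has an orthonormal basis $a_i,b_i$ with $a_i\in P$.

*Step 2: the third axis.* Let $y_i$ be the component of $b_i$ orthogonal to $P$. Let $s_{ij}\geq 0$ be the sine of the angle between $a_i$ and $a_j$. Choose a top unit eigenvector $n\in P^\perp$ of

$$Y=\sum_{i,j}s_{ij}^2\,|y_j|^2\,y_iy_i^T. \tag{3.2}$$

Let $V$ be a $d$-dimensional subspace containing $P$ and $n$. We write $z(q)$ for the component of a vector $q$ orthogonal to $V$.

*Step 3: the positions about the hinges.* Draw a linear map $\Gamma:V^\perp\to V$ with independent standard Gaussian entries, and set

$$Aq=q-z(q)+\Gamma z(q).$$

For a unit vector $a$, write $\Pi_a=I-aa^T$. Put $U_i=\Pi_{a_i}Ab_i$, which is almost surely nonzero. Define an isometry $T_i:P_i\to V$ by

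$$T_ia_i=a_i,\qquad T_ib_i=U_i/|U_i|. \tag{3.3}$$

The output is $\hat X_i=T_iX_i$.

## 4. Analysis of the rounding.

### 4.1. Coplanar or concurrent.

The planes need not be close to $V$, since they could all share one hinge and otherwise be arbitrary. The following weighted estimate holds in every case.

**Lemma 4.1.** $\displaystyle\sum_{i,j}s_{ij}^2\,|z(b_i)|^2\,|y_j|^2\le E'.$

*Proof.* The bivector $a_i\wedge a_j$ is $\pm s_{ij}$ times the unit area element of $P$. Therefore

$$|a_i\wedge b_i\wedge a_j\wedge b_j|=s_{ij}\,|y_i\wedge y_j|.$$

For $i\ne j$, complete $q=X_ic_{ij}$ and $q'=X_jc_{ji}$ to orthonormal bases $q,u$ of $P_i$ and $q',u'$ of $P_j$. The same volume equals $|q\wedge u\wedge(q'-q)\wedge u'|\le\epsilon_{ij}$. Squaring and summing gives

$$\operatorname{trace}Y-\sum_{i,j}s_{ij}^2\langle y_i,y_j\rangle^2\le E'. \tag{4.1}$$

The sum in the lemma is at most $\operatorname{trace}Y-\lambda_1(Y)$, where $\lambda_1$ denotes the top eigenvalue. We may therefore assume that $\operatorname{trace}Y>0$.

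If $\alpha_i$ is the polar angle of $a_i$ in $P$, then

$$2s_{ij}^2=1-\cos2\alpha_i\cos2\alpha_j-\sin2\alpha_i\sin2\alpha_j .$$

Thus $W=(s_{ij}^2)$ has at most one positive eigenvalue. The vector $v=(|y_i|^2)_i$ satisfies $v^TWv=\operatorname{trace}Y>0$. Every $x\in\mathbb R^N$ then obeys the reverse Cauchy–Schwarz inequality

$$(x^TWx)(v^TWv)\le(x^TWv)^2,$$

since otherwise $W$ would be positive definite on a plane.

Take $x_i=(y_iy_i^T)_{\mu\nu}$, so that $x^TWv=Y_{\mu\nu}$, and sum over $\mu,\nu$. As $Y\succeq0$, we obtain

$$\sum_{i,j}s_{ij}^2\langle y_i,y_j\rangle^2\le\frac{\|Y\|_F^2}{\operatorname{trace}Y}\le\lambda_1(Y).$$

Together with (4.1), this gives $\operatorname{trace}Y-\lambda_1(Y)\le E'$. ∎

### 4.2. A regularized rounding map.

Fix $0<\rho\le1/4$. This parameter is used only in the analysis. Set $L=\log(1/\rho)$ if $d=3$, and $L=1$ if $d=4$. Define

$$\lambda(U)=\frac1{\max\{|U|,\rho\}},\qquad\phi(U)=\lambda(U)\,U .$$

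Since $1/\lambda$ is 1-Lipschitz and $|\phi|\le1$, we have

$$|\phi(U)-\phi(U')|\le\lambda(U)|U-U'|+|U'|\,|\lambda(U)-\lambda(U')|\le2\lambda(U)|U-U'|. \tag{4.2}$$

For a unit vector $a\in P$ and $q\in\mathbb R^D$, put

$$t=|\Pi_aq|,\qquad U=\frac{\Pi_aAq}{t},\qquad F(a,q)=\langle q,a\rangle a+t\,\phi(U), \tag{4.3}$$

with $F(a,q)=q$ when $t=0$. Because $Aa=a$, we have $U=\Pi_aAb$ for the unit vector $b=\Pi_aq/t$. Comparison with (3.3) shows that

$$F(a_i,q)=T_iq\quad\text{for all }q\in P_i,\quad\text{provided }|U_i|\ge\rho. \tag{4.4}$$

Also, $F(-a,q)=F(a,q)$, and $F(a,q)=q$ for $q\in V$.

Write $z(q)=|z(q)|e$ with $e$ a unit vector in $V^\perp$. Let $\gamma=\Gamma e$ and $K=1+|\gamma|$. The vector $\gamma$ is standard Gaussian in $V$ and does not depend on $a$. We have

$$U=m+\sigma\Pi_a\gamma,\qquad m\in V\cap a^\perp,\qquad|m|^2+\sigma^2=1, \tag{4.5}$$

where $m=b-z(b)$ and $\sigma=|z(b)|$ are deterministic. In particular, $|U|\le K$ and $K\lambda(U)\ge1$.

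**Lemma 4.2.** *If $t>0$, then for every $s>0$,*

$$\mathbb E\big[K^6\mathbf 1_{|U|\le s}\big]\le Cs^{d-1},\qquad\mathbb E\big[K^6\lambda(U)^2\big]\le CL .$$

*Proof.* For the first bound we may assume that $s\le1/4$ and $\sigma>0$. On the event $|U|\le s$, we have $1\le|m|+\sigma\le1/4+\sigma K$, so $2\sigma K\ge1$. The expectation is thus at most

$$(2\sigma)^{d-1}\,\mathbb E\big[K^{d+5}\mathbf 1_{|U|\le s}\big].$$

The event confines $\Pi_a\gamma$ to a ball of radius $s/\sigma$ in dimension $d-1$. The Gaussian density, multiplied by $K^{d+5}$ and integrated in the direction $a$, is bounded. The last expectation is therefore at most $C(s/\sigma)^{d-1}$.

The second bound follows from the first and from

$$\lambda(U)^2\le1+\int_\rho^12s^{-3}\,\mathbf 1_{|U|\le s}\,ds .\qquad∎$$

### 4.3. Moving the point and moving the hinge.

We write $\|\cdot\|_2$ for the root mean square norm with respect to $\Gamma$.

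**Lemma 4.3.** $\|F(a,q)-F(a,q')\|_2\le C\sqrt L\,|q-q'|$.

*Proof.* Let $t',U'$ correspond to $q'$, and put $\Delta=q-q'$. If $t$ or $t'$ vanishes, the difference is at most $2|\Delta|$. Otherwise,

$$t'(U-U')=(t'-t)U+\Pi_aA\Delta,\qquad|t-t'|\le|\Delta|.$$

By (4.2),

$$|F(a,q)-F(a,q')|\le2|\Delta|+2\lambda(U)\,t'|U-U'|\le4|\Delta|+2\lambda(U)|A\Delta|.$$

Split $z(\Delta)$ into a multiple of $e$ and a vector orthogonal to $e$. The image of the latter under $\Gamma$ is independent of $\gamma$, so $\mathbb E[\,|A\Delta|^2\mid\gamma\,]\le CK^2|\Delta|^2$. Since $U$ is a function of $\gamma$, Lemma 4.2 completes the proof. ∎

**Lemma 4.4.** *Let $q$ be a unit vector at distance $r>0$ from $P$. Let $a,a'\in P$ be unit vectors, let $s$ be the sine of their angle, and put*

$$\kappa=\frac{rs}{|\Pi_aq|\,|\Pi_{a'}q|}.$$

*Then $\kappa\le1$ and $\|F(a,q)-F(a',q)\|_2\le C\sqrt L\,|z(q)|\,\kappa$.*

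*Proof.* Write $z=z(q)$ and $q=p+\eta n_q+z$, where $p\in P$, $\eta\ge0$, and $n_q$ is a unit vector in $V\cap P^\perp$. Then $r^2=\eta^2+|z|^2$. The unit vector $\hat q=p+rn_q$ lies in the three-dimensional space $V_q=P\oplus\mathbb Rn_q$. Since $r-\eta\le|z|$, the vector $\zeta=Aq-\hat q$ satisfies

$$|\zeta|\le h,\qquad\text{where }h=K|z|.$$

Let the hinge $a(\alpha)$ turn in $P$ at unit speed, and let dots denote derivatives in $\alpha$. We have $r\le t=|\Pi_a\hat q|\le1$, $\|\dot\Pi_a\|=1$ and $|\dot t|\le1$.

In $V_q$, consider the unit vector $\nu=(a\times\hat q)/t$, which moves on the circle orthogonal to $\hat q$. The vector triple product formula gives

$$|\nu(\alpha)\times\nu(\alpha')|=\frac{r\,|\sin(\alpha-\alpha')|}{t(\alpha)\,t(\alpha')},\qquad\text{and hence}\qquad|\dot\nu|=\frac r{t^2}. \tag{4.6}$$

In particular, $\kappa\le1$. For each $\Gamma$, the function $\alpha\mapsto F(a(\alpha),q)$ is Lipschitz. We claim that almost everywhere

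$$|\dot F|\le CK^3\lambda(U)\,\frac{r|z|}{t^2}. \tag{4.7}$$

Suppose first that $h\ge t/2$. From $|Aq|\le K$ and $|U|\le K$ we get $|\dot U|\le2K/t$. Then (4.2) and (4.3) give

$$|\dot F|\le2+4K\lambda(U)\le6K\lambda(U).$$

Since $r|z|/t^2\ge|z|^2/t^2\ge1/(4K^2)$, the claim follows.

Suppose next that $h<t/2$. Write $U=u+\omega$, with $u=\Pi_a\hat q/t$ and $\omega=\Pi_a\zeta/t$. Then

$$|u|=1,\qquad|\omega|\le h/t<1/2,\qquad|\dot u|\le2/t,\qquad|\dot\omega|\le2h/t^2.$$

As $|U|>\rho$, we may expand

$$\phi(U)=\frac{u+\omega}{|u+\omega|}=u+\omega-\langle\omega,u\rangle u+g(u,\omega).$$

The remainder $g$ is smooth on the compact set $|u|=1$, $|\omega|\le1/2$. For each $u$, it vanishes to second order at $\omega=0$. Hence $|g|+\|D_ug\|\le C|\omega|^2$ and $\|D_\omega g\|\le C|\omega|$, where $D_u$ is taken along the sphere. Substitution in (4.3) gives

$$F=\hat q+(I-aa^T-uu^T)\zeta+t\,g(u,\omega).$$

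The vectors $a,u,\nu$ form an orthonormal basis of $V_q$. The middle term is therefore $\nu\nu^T\zeta$ plus a vector independent of $\alpha$, and its derivative has norm at most $2hr/t^2$. The derivative of the last term has norm at most $Ch^2/t^2\le CK^2r|z|/t^2$. Since $K\lambda(U)\ge1$, this proves (4.7).

Lemma 4.2 and (4.6) now give

$$\|\dot F\|_2\le C\sqrt L\,|z|\,|\dot\nu|.$$

By (4.6), $\nu$ turns monotonically, and through exactly $\pi$ when $\alpha$ increases by $\pi$. The function $F$ has period $\pi$. We may thus pass from $a$ to $\pm a'$ along an arc on which $\nu$ turns through an angle $\vartheta\le\pi/2$. Then $\sin\vartheta=\kappa$, so $\vartheta\le\pi\kappa/2$. Minkowski's integral inequality on this arc finishes the proof. ∎

### 4.4. Proof of Theorem 2.1.

Fix $i\ne j$, and let $q=X_ic_{ij}$ and $q'=X_jc_{ji}$. We first show that

$$\|F(a_i,q)-F(a_j,q')\|_2\le C\sqrt L\,\big(\epsilon_{ij}+s_{ij}|z(b_i)|\,|y_j|\big). \tag{4.8}$$

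By Lemma 4.3, it suffices to bound $F(a_i,q)-F(a_j,q)$. This difference vanishes if $q\in P$.

Otherwise, let $r=\operatorname{dist}(q,P)$, $t_i=|\Pi_{a_i}q|$ and $t_j=|\Pi_{a_j}q|$. The function

$$x\mapsto\operatorname{dist}(x,P)-|y_j|\,|\Pi_{a_j}x|$$

is 2-Lipschitz and vanishes at $q'\in P_j$. Hence $r\le|y_j|t_j+2\epsilon_{ij}$. Since $q\in P_i$, we also have $|z(q)|=t_i|z(b_i)|\le r$. With $\kappa$ as in Lemma 4.4,

$$|z(q)|\,\kappa\le\frac{s_{ij}|z(q)|\,(|y_j|t_j+2\epsilon_{ij})}{t_it_j}\le s_{ij}|z(b_i)|\,|y_j|+2\epsilon_{ij}\kappa .$$

As $\kappa\le1$, Lemma 4.4 gives (4.8).

Now put

$$E_\rho=\sum_{i\ne j}|F(a_i,X_ic_{ij})-F(a_j,X_jc_{ji})|^2,$$

and let $J$ be the number of indices $i$ with $|U_i|<\rho$. Inequalities (4.8) and (3.1), with Lemmas 4.1 and 4.2, give

$$\mathbb E E_\rho\le CLE,\qquad\mathbb EJ\le CN\rho^{d-1}.$$

Every term of (2.1) is at most 4, so (4.4) implies

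$$\mathcal E(\hat X)\le E_\rho+8NJ .$$

The output does not depend on $\rho$, which we are free to choose.

For $d=4$, letting $\rho\to0$ gives $\mathbb E\,\mathcal E(\hat X)\le CE$.

For $d=3$, first take $\rho^2=c/N$, with $c$ so small that $J=0$ with probability at least $3/4$. Markov's inequality for $E_\rho$ then gives $\mathcal E(\hat X)\le CE\log(2+N)$ with probability at least $1/2$. If $E>0$, we may instead take $\rho^2=\min\{1/16,E/N^2\}$. This gives $\mathbb E\,\mathcal E(\hat X)\le CE\log(2+N^2/E)$, and Markov's inequality applies again. The better of the two choices proves (2.2). ∎

## 5. Signed networks as common-lines data.

A *signed network* consists of a finite set of variables and a list of terms $(v,v',\sigma)$, where $v\ne v'$ and $\sigma=\pm1$. Terms may be repeated. The *size* of the network is the number of variables plus the number of terms. An assignment of unit vectors $u_v$ has energy

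$$H(u)=\sum_{(v,v',\sigma)}|u_v-\sigma u_{v'}|^2 .$$

Let $H_k$ be the minimum over unit vectors in $\mathbb R^k$.

**Lemma 5.1.** *Let a network have size at most $Z$, let $B\ge1$ be an integer, and let $N\ge2BZ$. One can construct in polynomial time data on $N$ images, with all $c_{ij}\in\{e_1,\pm e_2\}$, such that:*

*(a) $\mathrm{OPT}_{k+1}\le2B^2H_k$ for every $k$;*

*(b) any frames $X$ in $\mathbb R^3$ yield an assignment $u$ in the unit circle with $H(u)\le3\mathcal E(X)/B^2$. For $B=1$, it is computed in polynomial time.*

*Proof.* Subdivide each term $(v,v',\sigma)$ into $(v,w,+1)$ and $(w,v',\sigma)$, using a new variable $w$. This gives a simple signed graph with at most $Z$ vertices. Its energy $H'$ always satisfies $H\le2H'$, and $H'=H$ if each $u_w$ equals the corresponding $u_v$.

Replace each vertex by $B$ copies, and each edge by the $B^2$ edges between the copies of its endpoints. Add at least $BZ$ isolated vertices to reach $N$ vertices. For an edge $i<j$ with sign $\sigma_{ij}$, set $c_{ij}=e_2$ and $c_{ji}=\sigma_{ij}e_2$. For every other pair, set $c_{ij}=c_{ji}=e_1$.

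If $X_i$ has columns $f_i,g_i$, then $\mathcal E(X)=2(E_1+E_2)$, where

$$E_1=\sum_{\text{edges}}|g_i-\sigma_{ij}g_j|^2,\qquad E_2=\sum_{\text{non-edges}}|f_i-f_j|^2 .$$

For (a), let all $f_i$ equal one unit vector. Choose the $g_i$ in its orthogonal complement according to an optimal assignment.

For (b), some added vertex has a first column $f$ with $\sum_i|f_i-f|^2\le E_2/(BZ)$, where $i$ ranges over the copies. Apply to $g_i$ a planar rotation that takes $f_i$ to $f$. The result $u_i$ lies on the unit circle of $f^\perp$, and $|u_i-g_i|\le|f_i-f|$. All degrees are at most $BZ$, so

$$\sum_{\text{edges}}|u_i-\sigma_{ij}u_j|^2\le3E_1+3BZ\sum_i|f_i-f|^2\le\tfrac32\mathcal E(X).$$

Keep one uniformly random copy of each vertex. The expected value of $H'$ is at most $3\mathcal E(X)/(2B^2)$, which proves (b). ∎

## 6. Vortices and the gap of the relaxation.

Let $M=2^\ell$ with $\ell\ge2$, and let $\Lambda=\{0,\dots,M\}^2$ be the square grid. Give each edge on the boundary the weight $w_e=M$, and every other edge the weight $w_e=1$. For a field $u$ of unit vectors on $\Lambda$, let

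$$\mathcal D(u)=\sum_{e=xy}w_e\,|u(x)-u(y)|^2. \tag{6.1}$$

Counting weights as repetitions, this is a network of size at most $9M^2$.

For $u$ with values in the unit circle of $\mathbb C$, the *increment* along an edge oriented from $x$ to $y$ is $\operatorname{Arg}(u(y)/u(x))\in(-\pi,\pi]$. We orient the boundary counterclockwise and write the sum of its increments as $2\pi\deg u$.

**Lemma 6.1.** *(a) If $\deg u\ne0$, then $\mathcal D(u)\ge\ell$.*

*(b) Let $\theta:[0,4M]\to\mathbb R$ be $(6\pi/M)$-Lipschitz, with $\theta(4M)-\theta(0)=2\pi\chi$ and $\chi\in\{0,1\}$. The boundary values $e^{i\theta}$, parametrized by arc length, have an extension with $\mathcal D(u)\le C(1+\chi\ell)$.*

*Proof.* (a) Orient the interior edges arbitrarily, and let $j_e$ be the increment along $e$. The circulation of $j$ around a lattice rectangle belongs to $2\pi\mathbb Z$. It is additive when the rectangle is subdivided.

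For $s\in\{2,4,\dots,2^\ell\}$ and $\tau\in\{0,\dots,s-1\}$, cut the square along the horizontal and vertical lines whose coordinate is congruent to $\tau$ modulo $s$. At least one of the resulting rectangles has nonzero circulation. Its boundary $\gamma_{s,\tau}$ has at most $4s$ edges, and the sum of $|j_e|$ over them is at least $2\pi$.

The function $h_s=s^{-1}\sum_\tau\mathbf 1_{\gamma_{s,\tau}}$ on the edges satisfies

$$\sum_eh_s(e)|j_e|\ge2\pi,\qquad\sum_eh_s(e)\le4s,\qquad\frac{h_s(e)}{w_e}\le\frac1s. \tag{6.2}$$

The last inequality holds for an interior edge because it belongs to $\gamma_{s,\tau}$ for at most one $\tau$. It holds on the boundary because $w_e=M\ge s$.

For $s\le s'$, (6.2) gives $\sum_eh_s(e)h_{s'}(e)/w_e\le4s/s'$. Hence $h=\sum_sh_s$ satisfies $\sum_eh(e)^2/w_e\le12\ell$. By the Cauchy–Schwarz inequality,

$$(2\pi\ell)^2\le\Big(\sum_eh(e)|j_e|\Big)^2\le12\ell\sum_ew_ej_e^2 .$$

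Since $|u(x)-u(y)|\ge2|j_e|/\pi$, we conclude that $\mathcal D(u)\ge4\ell/3$.

(b) Let $\vartheta$ be the polar angle about $x_0=(\frac{M+1}2,\frac{M+1}2)$. Following a continuous branch of $\vartheta$, the function $\theta-\chi\vartheta$ is single-valued on the boundary. It is $(C/M)$-Lipschitz in arc length, and hence in Euclidean distance. Extend it to a real $(C/M)$-Lipschitz function $\psi$ on the square, and set $u=e^{i(\psi+\chi\vartheta)}$.

Across an edge at $x$, the field changes by at most $C/M+2\chi/|x-x_0|$. The boundary edges therefore contribute $O(1)$ to (6.1), and the other edges contribute $O(1+\chi\log M)$. ∎

*Proof of Theorem 2.2.* Center the grid at the origin. Form a signed network from (6.1) by substituting $u(-x)=-u(x)$ for each antipodal pair of boundary sites.

For an assignment in the circle, the increments along the first half of the boundary sum to an odd multiple of $\pi$. The second half has the same increments. Thus $\deg u$ is odd, and $H_2\ge\ell$ by Lemma 6.1(a).

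In $\mathbb R^3$, let $u(x)$ be the normalization of

$$(x_1,\;x_2,\;M/2-\|x\|_\infty).$$

This vector has length at least $M/4$, changes by at most $\sqrt2$ across an edge, and is odd on the boundary. Hence $u$ is admissible and changes by $O(1/M)$ across each edge. It follows that $H_3\le C$.

Let $M$ be the largest power of two with $18M^2\le\varepsilon^{-1/2}$. For $\varepsilon_0$ small enough, $M\ge4$ and $\ell\ge c\log(1/\varepsilon)$. Since $\varepsilon^{-1/2}\le N$, the integer $B=\lfloor N/(18M^2)\rfloor$ is positive and satisfies $c\varepsilon N^2\le B^2\le C\varepsilon N^2$. Lemma 5.1 gives $\mathrm{OPT}_4\le CB^2$ and $\mathrm{OPT}_3\ge B^2\ell/3$. ∎

## 7. Linear equations and the hardness of approximation.

An instance of 3LIN is a list of $m$ equations

$$x_a+x_b+x_c=\beta\pmod2$$

in $n$ Boolean variables, each of which we assume to occur. We use two published results.

* (Håstad [13].) For every fixed $\eta\in(0,1/4)$, it is NP-hard to distinguish instances in which a fraction $1-\eta$ of the equations can be satisfied from those in which at most a fraction $1/2+\eta$ can be satisfied.
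* (Harsha, Khot, Lee and Thiruvenkatachari [14].) Let $\eta=1/\log n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm satisfies a fraction $1/2+\eta$ of the equations in every instance in which a fraction $1-\eta$ can be satisfied. This is proved by a polynomial-time reduction, so it also applies to randomized algorithms.

Given an instance and $M=2^\ell$, we build a network as follows. There is one base variable $u_*$. Each Boolean variable $x_a$ receives a cycle of variables $u_{a,0},\dots,u_{a,M}$, with $u_{a,0}=u_{a,M}=u_*$.

Each equation receives a copy of the grid (6.1), with its own interior variables. Read counterclockwise, the first three sides of this grid are the cycles of $x_a$, $x_b$ and $x_c$. The fourth side is a path $p_0,\dots,p_M$, in which $p_1,\dots,p_{M/2-1}$ are new variables and

$$p_0=u_*,\qquad p_{t+M/2}=(-1)^\beta p_t\quad(0\le t\le M/2). \tag{7.1}$$

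The energy $H$ is the sum of the $m$ grid energies. The size of the network is at most $9M^2m$.

**Lemma 7.1.** *(a) If a fraction $1-\eta$ of the equations can be satisfied, then $H_2\le Cm(1+\eta\ell)$.*

*(b) From any assignment $u$ in the circle, one can compute a Boolean assignment that violates at most $H(u)/\ell$ equations.*

*Proof.* (a) Given $x\in\{0,1\}^n$, put $u_*=1$ and $u_{a,t}=e^{2\pi ix_at/M}$. For each equation, let $\chi=0$ if it is satisfied and $\chi=1$ otherwise. Put

$$k=\chi-x_a-x_b-x_c,\qquad p_t=e^{2\pi ikt/M}.$$

Then $k\equiv\beta\pmod2$, so (7.1) holds. Since $|k|\le3$, the boundary phase is $(6\pi/M)$-Lipschitz, and its total change is $2\pi\chi$. Now apply Lemma 6.1(b) to each grid.

(b) The increments along the cycle of $x_a$ sum to $2\pi$ times an integer. Assign to $x_a$ the parity of that integer.

By (7.1), the two halves of a fourth side have the same increments, and each half sums to $\beta\pi$ modulo $2\pi$. The grid of an equation therefore has

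$$\deg u\equiv x_a+x_b+x_c+\beta\pmod2.$$

If the equation is violated, this degree is odd, and the grid has energy at least $\ell$ by Lemma 6.1(a). ∎

The decoding in (b) needs only finite precision. The variables may first be rounded to roots of unity of polynomially large even order, changing $H$ by at most 1.

*Proof of Theorem 2.3.* Consider an instance with large $n$ in which a fraction $1-1/\log n$ of the equations can be satisfied. There are at most $2n^3$ distinct equations. If $m>n^4$, replace each multiplicity $\mu$ by $\lfloor\mu n^4/m\rfloor$. This changes the fraction satisfied by any assignment by $O(1/n)$. We may thus assume that $m\le n^4$ and that a fraction $1-2/\log n$ can be satisfied.

Take $\ell=\lceil\log_2n\rceil$, and apply Lemma 5.1 with $B=1$ and $N=18M^2m\le72n^6$. By Lemmas 7.1(a) and 5.1(a), we have $\mathrm{OPT}_3\le Cm$.

Suppose that an algorithm returns rotations with error at most $c_0\log N\,(\mathrm{OPT}_3+1)$. Lemmas 5.1(b) and 7.1(b) convert them into a Boolean assignment that violates at most

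$$\frac{3c_0\log N\,(Cm+1)+1}{\ell}\le\Big(C'c_0+\frac1\ell\Big)m$$

equations, where $C'$ is an absolute constant. For $c_0$ small enough and $n$ large, this is less than $m/4$. By [14], it follows that $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the second statement, fix $\ell\ge5$ and apply the same construction to the instances of [13] with $\eta=1/\ell$. In the first case, $\mathrm{OPT}_3\le Cm$. In the second, every assignment violates at least $m/4$ equations, so

$$\mathrm{OPT}_3\ge H_2/3\ge\ell m/12.$$

Since $\ell$ is arbitrary, every constant factor is NP-hard. ∎

## 8. Summary and discussion.

For complete common-lines data, the rank constraint dropped in [2] costs a factor of order $\log N$ in the worst case. In terms of the average error $\varepsilon$ of the SDP, the average error of the best rotations is at most of order $\varepsilon\log(1/\varepsilon)$, and this order is attained throughout $N^{-2}\le\varepsilon\le\varepsilon_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves the factor $\log N$ by more than a constant. The subdivided networks of Section 7 give the same hardness for least squares angular synchronization on general graphs, with all offsets equal to $0$ or $\pi$.

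These results concern the value of the least squares objective on worst-case data. They do not bound the distance to the true rotations, and they are consistent with the success of [2] under random errors. In our hard instances, all but at most $N$ pairs of images report the same axis as their common line, a geometry resembling a single-axis tilt series. It would be interesting to know how the gap decreases when the detected lines are required to be well spread in every image. The case of unsquared errors, as in [5], also remains open.
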